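# Consistent Online Multi-View Learning with Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

An online multi-view learner trains one classifier per view, and the classifiers should be both accurate and in agreement. Zhu, Gao and Zhou (2015) proved $O(\sqrt T)$ regret against all pairs of linear classifiers that agree in sign, but gave no bound on the disagreement of the learned pair. Sign agreement is a non-convex constraint, so constrained online convex optimization does not supply one. We give a randomized algorithm with $O(\log T)$ expected regret against the same class and $O(\sqrt T)$ expected cumulative violation of the sign constraints. Both bounds are independent of the dimension, and both rates are optimal. The algorithm keeps a distribution over consistent pairs and regularizes it by its estimation error in a Gaussian channel. We also show that no deterministic learner can make both quantities sublinear, and that no polynomial-time learner attains our bounds unless NP = RP.

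**Keywords:** Multi-view learning; online learning; non-convex constraints; logarithmic regret.

## 1. Introduction

Many data streams describe each object in several ways: a report appears in two languages, or a recording has both sound and images. A multi-view learner fits a classifier to each description and asks the classifiers to predict the same label. Their agreement matters most when they are later used separately.

Zhu et al. (2015) studied this task online, with linear classifiers and $L_2$-regularized convex losses. Their Theorem 2 states that the One-Pass Multi-View (OPMV) algorithm has $O(\sqrt T)$ regret against every pair of classifiers that agree in sign on all $T$ examples. The theorem constrains the comparator and says nothing about the agreement of the learner's own pair. If agreement is ignored, online gradient descent already has $O(\log T)$ regret. The question is therefore which regret can be achieved *together with* agreement.

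We answer it as follows. The violation in a round is the distance from the two predictions to the set of predictions that agree in sign.

- There is an algorithm with expected regret $O(\log T)$ and expected total violation $O(\sqrt T)$, in any dimension and without knowledge of $T$ (Theorem 5). Its leading regret constant is arbitrarily close to that of unconstrained gradient descent. Against comparators with margin $\gamma$, its views disagree on $O(\sqrt T/\gamma)$ rounds in expectation.
- Neither rate can be improved (Theorem 7). Regret $o(\sqrt T)$ forces violation $\Omega(\sqrt T)$ even with one feature per view. In high dimension, any sublinear regret forces it.
- Every deterministic learner, including OPMV, has linear regret or linear violation on some stream (Theorem 7).

The result concerns optimal rates rather than running time. Our algorithm stores past examples and optimizes over distributions. Theorem 8 shows that a polynomial-time algorithm with these guarantees would imply NP = RP.

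## 2. Related Work

Agreement between views underlies co-training (Blum and Mitchell, 1998) and its information-theoretic analysis (Sridharan and Kakade, 2008). OPMV replaces sign agreement by equality of scores and adapts online ADMM (Wang and Banerjee, 2012), whose violation bound concerns a fixed linear constraint. We keep the original sign constraints.

For strongly convex losses without constraints, the optimal regret is $\Theta(\log T)$ (Hazan et al., 2007; Abernethy et al., 2008). Long-term constraints were studied by Mahdavi et al. (2012). For adversarial *convex* constraints, Sinha and Vaze (2024) obtained $O(\log T)$ regret and $O(\sqrt{T\log T})$ violation in any dimension. Sarkar and Sinha (2026) and Sarkar and Chakrabartty (2026) made both quantities logarithmic, with constants depending on the dimension $d$. Theorem 7 shows that this is impossible for sign constraints.

Non-convex constraints are treated by Castiglioni et al. (2022) and Pan et al. (2023), with regret of order at least $\sqrt T$. The constrained-experts method of Sinha and Vaze (2025) also applies if one samples from its cover. It gives regret $\tilde O(\sqrt{dT}+T^\beta)$ and violation $\tilde O(dT^{1-\beta})$ for $\beta\in[0,1]$. We know of no earlier result that combines logarithmic regret with sublinear violation of sign constraints, even in fixed dimension.

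Several of our tools come from earlier work. Subtracting a variance from the loss of a mixture is the principle of Q-aggregation (Dai et al., 2012). Neu and Zhivotovskiy (2020) obtained fast rates by allowing a hedged prediction. Our observation process is that of stochastic localization (Eldan, 2013), and the entropy identity in Lemma 1 is due to Verdú (2010) and Weissman (2010). Chaining with information quantities appears in Asadi et al. (2018), and a quadratic potential in the accumulated violation appears in Sinha and Vaze (2024). Our contribution is the multi-scale regularizer and the inequalities of Lemmas 3 and 4, through which it controls both loss and violation.

## 3. Preliminaries

Let $\mathcal H=\{w=(w^1,w^2):\|w^1\|,\|w^2\|\le B\}\subset\mathbb R^d$, where $d=d^1+d^2$. The stream of examples is arbitrary and fixed in advance. In round $t$ the learner chooses $w_t\in\mathcal H$, receives $(x_t^1,x_t^2;y_t)$, and pays $f_t(w_t)$, where
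$$f_t(w)=\sum_{i=1}^2\Big(\ell(p_t^i(w),y_t)+\lambda\|w^i\|^2\Big),\qquad p_t^i(w)=\langle w^i,x_t^i\rangle .$$
Here $\ell$ is convex in its first argument and $\lambda>0$. This is the objective $\phi_t+\psi_t$ of Zhu et al. (2015). With $\operatorname{sign}(0)=0$, their comparator class is
$$\mathcal R=\{u\in\mathcal H:\operatorname{sign}p_t^1(u)=\operatorname{sign}p_t^2(u)\text{ for all }t\le T\}.$$

Fix a margin $\gamma\ge0$. For $b=\pm1$ and $w\in\mathbb R^d$, define
$$h_{t,b}(w)=\max\{0,\ \gamma-bp_t^1(w),\ \gamma-bp_t^2(w)\},\qquad v_t=\min\{h_{t,+1},h_{t,-1}\}.$$
The main case is $\gamma=0$. Then $v_t=\min\{|p_t^1|,|p_t^2|\}$ if $p_t^1p_t^2<0$, and $v_t=0$ otherwise. Put
$$\mathcal R_t=\{u\in\mathcal H:v_k(u)=0\text{ for all }k\le t\},\qquad \mathcal R_0=\mathcal H.$$
These sets are compact and decreasing. When $\gamma=0$ we have $0\in\mathcal R\subseteq\mathcal R_T$.

We measure the regret, the violation and the number of disagreements:
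$$\mathrm{Reg}_T(u)=\sum_{t=1}^T\big(f_t(w_t)-f_t(u)\big),\qquad V_T=\sum_{t=1}^Tv_t(w_t),$$
$$N_T=\#\{t\le T:\operatorname{sign}p_t^1(w_t)\ne\operatorname{sign}p_t^2(w_t)\}.$$
A disagreement implies $v_t(w_t)\ge\gamma$, so $N_T\le V_T/\gamma$ when $\gamma>0$.

## 4. Denoised Multi-View Framework

Suppose the learner holds a distribution $\nu$ on consistent pairs. A sample from $\nu$ satisfies all past constraints, but sampling alone leads to regret of order $\sqrt T$. The mean of $\nu$ has smaller loss by strong convexity, but may be far from consistent. We interpolate between the two by drawing a sample, adding Gaussian noise, and playing the posterior mean.

We describe the algorithm in units in which
$$\operatorname{diam}\mathcal H\le1,\qquad \|x_t^i\|\le1,\qquad f_t\text{ is 1-Lipschitz on }\mathcal H,\qquad f_t-\|\cdot\|^2\text{ is convex}.\tag{1}$$
The change of units is given in the proof of Theorem 5.

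Let $U\sim\nu$, let $W$ be an independent standard Brownian motion in $\mathbb R^d$, and put $Y_s=sU+W_s$. For $\tau\ge0$, let $\mathcal F_\tau$ be generated by $(Y_s)_{s\le\tau^2}$. Bayes' formula gives
$$M_\tau^\nu:=\mathbb E[U\mid\mathcal F_\tau]=m_\nu(\tau^2,Y_{\tau^2}),\qquad
m_\nu(s,z)=\frac{\int u\,e^{\langle u,z\rangle-s\|u\|^2/2}\,d\nu(u)}{\int e^{\langle u,z\rangle-s\|u\|^2/2}\,d\nu(u)}\in\mathcal H.$$
This formula defines $M^\nu_\tau$ for every path $Y$, including paths generated from another prior. The estimation error
$$D_\nu(\tau)=\mathbb E\|U-M^\nu_\tau\|^2$$
lies in $[0,1]$ and is nonincreasing in $\tau$.

Fix $\varepsilon\in(0,1/8]$. Given a number $q_t\ge1$ maintained by the algorithm, set
$$a_t=\frac{\varepsilon\sqrt t}{5},\qquad \omega_t(\xi)=(1-\varepsilon)t+\frac{q_t^2}{2\sqrt\xi},$$
$$\Phi_t(\nu)=\int\sum_{k<t}f_k\,d\nu-\int_0^1\omega_t(\xi)\,D_\nu(a_t\xi)\,d\xi.\tag{2}$$
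The first part of $\omega_t$ is paid for by the loss saved through denoising. The second part strengthens the regularization as violations accumulate.

**Algorithm 1** The Denoised Multi-View Algorithm

**Input:** $\varepsilon\in(0,1/8]$ and $\gamma\ge0$. **Initialize:** $q_1=1$.

For $t=1,2,\ldots$:

1. Let $\nu_t$ minimize $\Phi_t$ over the distributions on $\mathcal R_{t-1}$.
2. Draw independently $U\sim\nu_t$, $Z\sim\mathcal N(0,I)$ and $\tau$ uniform on $[0,a_t]$.
3. Play $w_t=m_{\nu_t}(\tau^2,\tau^2U+\tau Z)$ and receive the example.
4. Set $r_t=\max\{0,\int v_t\,d\nu_t-18/a_t\}$ and $q_{t+1}=q_t+r_t/5$.

The minimizer in step 1 exists whenever $\mathcal R_{t-1}\neq\emptyset$. Indeed, $D_\nu(\tau)$ is the minimum over distributions $\mu$ of
$$\int\mathbb E\|u-m_\mu(\tau^2,\tau^2u+\tau Z)\|^2\,d\nu(u),$$
and the integrand is continuous in $u$. Hence $D_\nu(\tau)$ is weakly upper semicontinuous in $\nu$. By Fatou's lemma, $\Phi_t$ is lower semicontinuous on a weakly compact set. We break ties by a fixed rule, so $\nu_t$ and $q_t$ depend only on the stream.

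## 5. Theoretical Study

We begin with four lemmas, stated under Eqn. (1). They concern two distributions $\nu,\nu'$ on $\mathcal H$. We write $\mathbb P,\mathbb E,M_\tau,D$ for the objects associated with $\nu$, and use primes for those associated with $\nu'$. Define
$$\Delta(\tau)=\mathbb E'\|M_\tau-M'_\tau\|^2,\qquad K(\tau)=\int_0^\tau r\Delta(r)\,dr .$$

**Lemma 1** *We have $\mathbb E'\|U-M_\tau\|^2=D'(\tau)+\Delta(\tau)$. For every $\mathcal F_\tau$-measurable $g$ with $|g|\le1$,*
$$|\mathbb Eg-\mathbb E'g|\le2\sqrt{K(\tau)\,\mathbb E'g^2}+K(\tau).\tag{3}$$
*In particular, $\mathbb P(A)\le2\mathbb P'(A)+2K(\tau)$ for every $A\in\mathcal F_\tau$.*

**Proof** The first claim is the orthogonality property of conditional expectation.

Under $\mathbb P$, the density of the path up to time $s$ with respect to Wiener measure is $\Lambda_s=\int e^{\langle u,Y_s\rangle-s\|u\|^2/2}d\nu(u)$. Itô's formula gives
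$$d\ln\Lambda_s=\langle m_\nu,dY_s\rangle-\tfrac12\|m_\nu\|^2ds,$$
and likewise for $\Lambda'$. Under $\mathbb P'$ we have $dY_s=U\,ds+dW_s$, and the conditional mean of $U$ is $m_{\nu'}$. All integrands are bounded, so
$$\mathbb E'\ln\frac{\Lambda'_{\tau^2}}{\Lambda_{\tau^2}}=\frac12\int_0^{\tau^2}\mathbb E'\|m_{\nu'}-m_\nu\|^2ds=K(\tau).$$
Relative entropy dominates squared Hellinger distance. Thus, at time $\tau^2$, we have $\int(\sqrt\Lambda-\sqrt{\Lambda'})^2\le K(\tau)$. Now write
$$\Lambda-\Lambda'=2\sqrt{\Lambda'}(\sqrt\Lambda-\sqrt{\Lambda'})+(\sqrt\Lambda-\sqrt{\Lambda'})^2,$$
multiply by $g$, and apply Cauchy–Schwarz. This proves Eqn. (3). The last claim follows by taking $g=\mathbf 1_A$ and using $2\sqrt{xy}\le x+y$. ■

**Lemma 2** *If $\nu$ minimizes $\Phi_t$ over the distributions on $\mathcal R_{t-1}$, then every distribution $\nu'$ on $\mathcal R_{t-1}$ satisfies*
$$\Phi_t(\nu')\ge\Phi_t(\nu)+\int_0^1\omega_t(\xi)\Delta(a_t\xi)\,d\xi .$$

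**Proof** For $\theta\in(0,1)$, let $\nu_\theta=(1-\theta)\nu+\theta\nu'$ and $\Delta_\theta(\tau)=\mathbb E'\|M^{\nu_\theta}_\tau-M'_\tau\|^2$. Then
$$D_{\nu_\theta}(\tau)=(1-\theta)\mathbb E\|U-M_\tau^{\nu_\theta}\|^2+\theta\,\mathbb E'\|U-M_\tau^{\nu_\theta}\|^2\ge(1-\theta)D(\tau)+\theta\big(D'(\tau)+\Delta_\theta(\tau)\big).$$
Therefore
$$\Phi_t(\nu)\le\Phi_t(\nu_\theta)\le(1-\theta)\Phi_t(\nu)+\theta\Big(\Phi_t(\nu')-\int_0^1\omega_t(\xi)\Delta_\theta(a_t\xi)\,d\xi\Big).$$
Subtract $(1-\theta)\Phi_t(\nu)$, divide by $\theta$, and let $\theta\to0$. Since $m_{\nu_\theta}\to m_\nu$ pointwise, dominated convergence gives the claim. ■

The next lemma compares the loss of a point denoised under $\nu$ with that of a sample from $\nu'$. For a function $\varphi$ on $[0,a]$, write $\bar\varphi=a^{-1}\int_0^a\varphi$.

**Lemma 3** *Let $f=f_t$, $a>0$ and $0<\varepsilon\le1/2$. Then*
$$\frac1a\int_0^a\mathbb Ef(M_\tau)\,d\tau-\int f\,d\nu'\le-(1-\varepsilon)\bar D'+\Big(\varepsilon+\frac{25a^2}{\varepsilon}\Big)\bar\Delta+\sqrt{\bar\Delta}.$$

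**Proof** The Lipschitz property and Jensen's inequality for $f-\|\cdot\|^2$ give
$$\mathbb E'f(M_\tau)\le\mathbb E'f(M'_\tau)+\sqrt{\Delta(\tau)}\le\int f\,d\nu'-D'(\tau)+\sqrt{\Delta(\tau)}.\tag{4}$$
It remains to replace $\mathbb E'$ by $\mathbb E$ on the left.

Fix $\tau\in(0,a]$. For $j\ge0$, put $\tau_j=2^{-j}\tau$ and $g_j=f(M_{\tau_j})-f(M_{\tau_{j+1}})$. As $j\to\infty$, $M_{\tau_j}$ tends on every path to the mean of $\nu$, which is a constant. Hence
$$(\mathbb E-\mathbb E')f(M_\tau)=\sum_{j\ge0}(\mathbb E-\mathbb E')g_j .$$
Each $g_j$ is $\mathcal F_{\tau_j}$-measurable and bounded by 1. With $S=D'+\Delta$, Lemma 1 gives $\mathbb E'g_j^2\le2S(\tau_j)+2S(\tau_{j+1})$. Since $\tau_j=2\tau_{j+1}$,
$$\sum_j\tau_j\,\mathbb E'g_j^2\le6\sum_j\tau_jS(\tau_j).$$
Summing a geometric series gives
$$\sum_j\frac{K(\tau_j)}{\tau_j}=\int_0^\tau r\Delta(r)\sum_{j:\tau_j\ge r}\frac1{\tau_j}\,dr\le2a\bar\Delta,$$
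and consequently $\sum_jK(\tau_j)\le2a^2\bar\Delta$. By Eqn. (3) and Cauchy–Schwarz over $j$,
$$(\mathbb E-\mathbb E')f(M_\tau)\le2\Big(12a\bar\Delta\sum_j\tau_jS(\tau_j)\Big)^{1/2}+2a^2\bar\Delta.\tag{5}$$

We now average over $\tau$. Substituting $r=2^{-j}\tau$ in the $j$th term,
$$\frac1a\int_0^a\sum_j\tau_jS(\tau_j)\,d\tau=\frac1a\int_0^arS(r)\sum_{j:2^j\le a/r}2^j\,dr\le2a\bar S.$$
By concavity of the square root, the average of the right side of Eqn. (5) is at most
$$2\sqrt{24a^2\bar\Delta\bar S}+2a^2\bar\Delta\le\varepsilon\bar S+\Big(\frac{24}\varepsilon+2\Big)a^2\bar\Delta\le\varepsilon\bar D'+\Big(\varepsilon+\frac{25a^2}\varepsilon\Big)\bar\Delta.$$
Adding the average of Eqn. (4) completes the proof. ■

The last lemma bounds the violation caused by denoising and the violation of a sample.

**Lemma 4** *Let $v=v_t$ and $a>0$. Then*
$$\frac1a\int_0^a\mathbb Ev(M_\tau)\,d\tau\le\int v\,d\nu+\frac4a.\tag{6}$$
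*If $v=0$ holds $\nu'$-almost surely, then also*
$$\int v\,d\nu\le\frac{18}a+16a\int_0^1\xi^{-1/4}\Delta(a\xi)\,d\xi.\tag{7}$$

**Proof** For $\tau>0$, write $X_\tau=Y_{\tau^2}/\tau^2=U+Z/\tau$, where $Z$ is standard Gaussian and independent of $U$. Let $\zeta=\max_i|\langle Z^i,x_t^i\rangle|$. The joint law of $(U,\zeta)$ does not depend on $\tau$, and
$$\mathbb P(\zeta>z)\le2e^{-z^2/2},\qquad |h_{t,b}(X_\tau)-h_{t,b}(U)|\le\zeta/\tau.\tag{8}$$
It follows that $\mathbb E\zeta\le2$ and $|v(X_\tau)-v(U)|\le\zeta/\tau$.

Let $\hat b$ minimize $h_{t,b}(X_\tau)$ over $b$. This choice is $\mathcal F_\tau$-measurable and each $h_{t,b}$ is convex, so
$$\mathbb Ev(M_\tau)\le\mathbb Eh_{t,\hat b}(M_\tau)\le\mathbb Eh_{t,\hat b}(U).$$
Put $\Gamma=|h_{t,+1}(U)-h_{t,-1}(U)|$. The difference $h_{t,\hat b}(U)-v(U)$ is either $0$ or $\Gamma$. By Eqn. (8), it can be nonzero only if $\tau\Gamma\le2\zeta$. Since
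$$\int_0^\infty\Gamma\,\mathbf 1[\tau\Gamma\le2\zeta]\,d\tau\le2\zeta,$$
Eqn. (6) follows.

For Eqn. (7), fix $\xi\in(0,1]$ and set
$$\tau=a\xi,\qquad z=\frac4a\xi^{-5/4},\qquad A=\{v(X_\tau)>z/2\}.$$
Eqn. (8) gives $\mathbb P(\zeta>z\tau/2)\le\kappa(\xi)$, where $\kappa(\xi)=2e^{-2/\sqrt\xi}<1/2$. By independence, $\mathbb P(A)\ge\nu(v>z)/2$. Since $v(U)=0$ under $\mathbb P'$, we have $\mathbb P'(A)\le\kappa(\xi)$. Lemma 1 therefore gives
$$\nu(v>z)\le4\kappa(\xi)+4K(a\xi).$$
Integrating over $z\ge4/a$, with $|dz/d\xi|=5\xi^{-9/4}/a$, we obtain
$$\int v\,d\nu\le\frac4a+\frac{20}a\int_0^1\big(\kappa(\xi)+K(a\xi)\big)\xi^{-9/4}\,d\xi .$$
The substitution $y=\xi^{-1/2}$ gives
$$\int_0^1\kappa(\xi)\xi^{-9/4}d\xi=4\int_1^\infty y^{3/2}e^{-2y}dy\le4\int_1^\infty y^2e^{-2y}dy=5e^{-2}<0.7 .$$
Finally, $K(a\xi)=a^2\int_0^\xi\eta\Delta(a\eta)\,d\eta$. Exchanging the order of integration,
$$\int_0^1K(a\xi)\xi^{-9/4}d\xi\le\frac{4a^2}5\int_0^1\eta^{-1/4}\Delta(a\eta)\,d\eta .$$
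These estimates prove Eqn. (7). ■

We return to the original units and make the following assumptions.

**Assumption 1** $\|x_t^1\|\le B_0$ and $\|x_t^2\|\le B_0$.

**Assumption 2** Each $f_t$ is $G$-Lipschitz on $\mathcal H$.

**Assumption 3** $\mathcal R_T\ne\emptyset$.

Assumption 2 is the gradient bound of Zhu et al. (2015), imposed on all of $\mathcal H$ rather than only at the iterates. For the hinge loss it holds with $G=\sqrt2(B_0+2\lambda B)$. Assumption 3 is automatic when $\gamma=0$.

Our main result is the following.

**Theorem 5** *Under Assumptions 1–3, Algorithm 1 satisfies, for every $T\geq1$ and every $u\in\mathcal R_T$,*
$$\mathbb E\,\mathrm{Reg}_T(u)\le\frac{G^2}{\lambda}\Big(\frac{1+8\varepsilon}4\ln T+3\Big),\qquad
\mathbb E\,V_T\le\frac{222\,B_0G}{\varepsilon\lambda}\sqrt T .$$
*For $\gamma=0$ the regret bound holds for every $u\in\mathcal R$. For $\gamma>0$ we also have $\mathbb EN_T\le222B_0G\sqrt T/(\varepsilon\lambda\gamma)$.*

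**Proof** We measure $w$ in units of $G/\lambda$, instances in units of $B_0$, losses in units of $G^2/\lambda$, and $\gamma$ and $v_t$ in units of $B_0G/\lambda$. Then $f_t$ is 1-Lipschitz and $f_t-\|\cdot\|^2$ is convex. Along a segment of length $l$ in $\mathcal H$, the derivative of $f_t$ stays in $[-1,1]$ and increases by at least $2l$. Hence $l\le1$, and Eqn. (1) holds.

Each $v_t$ is 1-Lipschitz and vanishes somewhere on $\mathcal H$. Thus $r_t\le1\le q_t$, which gives
$$q_{t+1}^2-q_t^2=\tfrac25q_tr_t+\tfrac1{25}r_t^2\le\tfrac12q_tr_t.\tag{9}$$

Put $\Psi_t=\Phi_t(\nu_t)$. We apply the lemmas with $\nu=\nu_t$, $\nu'=\nu_{t+1}$ and $a=a_t$. Note that $\nu'$ is supported on $\mathcal R_t\subseteq\mathcal R_{t-1}$, where $v_t=0$.

We have $D'(a_{t+1}\xi)\le D'(a_t\xi)\le1$ and $\int_0^1d\xi/(2\sqrt\xi)=1$. Therefore Eqn. (2) gives
$$\Psi_{t+1}\ge\Phi_t(\nu')+\int f_t\,d\nu'-(1-\varepsilon)\bar D'-(q_{t+1}^2-q_t^2).\tag{10}$$
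Since $25a_t^2/\varepsilon=\varepsilon t$, Lemma 3 gives
$$\begin{aligned}
\int f_t\,d\nu'-(1-\varepsilon)\bar D'&\ge\mathbb Ef_t(w_t)-2\varepsilon t\bar\Delta-\sqrt{\bar\Delta}\\
&\ge\mathbb Ef_t(w_t)-(1-2\varepsilon)t\bar\Delta-\frac{1+8\varepsilon}{4t}.
\end{aligned}\tag{11}$$
Here we used $\sqrt{\bar\Delta}\le(1-4\varepsilon)t\bar\Delta+1/(4(1-4\varepsilon)t)$ and $1/(1-4\varepsilon)\le1+8\varepsilon$.

Next, the arithmetic–geometric mean inequality and $\varepsilon\le1/8$ give
$$\omega_t(\xi)-(1-2\varepsilon)t=\varepsilon t+\frac{q_t^2}{2\sqrt\xi}\ge q_t\sqrt{2\varepsilon t}\,\xi^{-1/4}\ge16a_tq_t\,\xi^{-1/4}.$$
By Lemma 2 and Eqn. (7), it follows that
$$\Phi_t(\nu')\ge\Psi_t+(1-2\varepsilon)t\bar\Delta+q_tr_t.\tag{12}$$
Combining Eqns. (9)–(12),
$$\Psi_{t+1}-\Psi_t\ge\mathbb Ef_t(w_t)-\frac{1+8\varepsilon}{4t}+q_{t+1}^2-q_t^2 .$$

We sum over $t\le T$. We have $\Psi_1\ge-2$. A point mass has zero estimation error, so $\Psi_{T+1}\le\sum_{t\le T}f_t(u)$ for every $u\in\mathcal R_T$. Using $\sum_{t\le T}1/t\le1+\ln T$, we obtain
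$$\mathbb E\,\mathrm{Reg}_T(u)+q_{T+1}^2\le\frac{1+8\varepsilon}4\ln T+\frac72.\tag{13}$$
As $q_{T+1}\ge1$, this proves the regret bound.

Eqn. (1) implies $\mathrm{Reg}_T(u)\ge-T$, so Eqn. (13) also gives $q_{T+1}^2\le9T/2$. Hence $\sum_tr_t=5(q_{T+1}-1)\le11\sqrt T$. By Eqn. (6) and the definition of $r_t$,
$$\mathbb EV_T\le\sum_{t=1}^T\Big(r_t+\frac{22}{a_t}\Big)\le\Big(11+\frac{220}\varepsilon\Big)\sqrt T\le\frac{222}{\varepsilon}\sqrt T.$$
Restoring the units completes the proof. ■

For comparison, unconstrained gradient descent has the regret bound $\frac{G^2}{4\lambda}(1+\ln T)$ (Hazan et al., 2007).

The theorem extends to $k\ge2$ views. Take the maximum over all views in $h_{t,b}$ and divide it by $\sqrt{\log_2k}$, and rescale $\zeta$ in the same way. Eqn. (8) still holds, because $k\,e^{-z^2(\log_2k)/2}=(2e^{-z^2/2})^{\log_2k}$. The proof is unchanged, and the violation bound gains a factor $\sqrt{\log_2k}$.

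A small modification makes the regret logarithmic with high probability.

**Corollary 6** *Let $0<\delta\le1/2$ and $L=\ln(1/\delta)$. There is an algorithm such that, for each $T$, with probability at least $1-2\delta$,*
$$\max_{u\in\mathcal R_T}\mathrm{Reg}_T(u)\le\frac{G^2}\lambda\Big(\frac{1+8\varepsilon}4\ln T+3+2L\Big),$$
$$V_T\le\frac{B_0G}\lambda\Big(\frac{222}\varepsilon\sqrt T+3\sqrt{LT(1+\ln T)}\Big).$$

**Proof** We use the units of Eqn. (1). Let $\mu_t=\mathbb Ew_t$, $s_t^2=\mathbb E\|w_t-\mu_t\|^2\leq1$ and $Q_t=\sum_{k\le t}s_k^2$. With probability $\pi_t=\min\{1,\sqrt{2L/Q_t}\}$, play $\mu_t$ instead of $w_t$. The distributions $\nu_t$ do not change, and the plays remain independent.

By strong convexity, the total expected loss decreases by at least
$$\sum_t\pi_ts_t^2\ge\pi_TQ_T\ge\sqrt{2LQ_T}-L/2.$$
The loss in round $t$ has range at most 1 and variance at most $s_t^2$. By Bernstein's inequality, the total loss exceeds its mean by at most $\sqrt{2LQ_T}+2L/3$, except with probability $\delta$. This gives the regret bound.

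The expected violation increases by at most
$$\sum_t\pi_ts_t\le\Big(T\int_0^{T}\min\{1,2L/z\}\,dz\Big)^{1/2}\le\sqrt{2LT(1+\ln T)}.$$
By Hoeffding's inequality, the violation exceeds its mean by at most $\sqrt{LT/2}$, except with probability $\delta$. ■

## 6. Lower Bounds

In this section $\gamma=0$, $B=B_0=1$, and $\ell(p,y)=\max\{0,1-yp\}$ is the hinge loss. It equals $1-yp$ for all predictions of classifiers in $\mathcal H$. We use the smaller comparator class of Zhu et al. (2015) and write $\mathrm{Reg}_T=\sup_{u\in\mathcal R}\mathrm{Reg}_T(u)$. The vectors $\mathbf e_j$ form the standard basis.

### 6.1. Optimality of the Rates

**Theorem 7** *For every learner and every $T$, each of the following holds on some stream.*

*(a) With $d^1=d^2=1$ and $\lambda=1/2$: $\ \mathbb E\,\mathrm{Reg}_T\ge\frac23\ln(T/2)$.*

*(b) With $d^1=d^2=1$ and any $\lambda\in(0,1/2]$: $\ \mathbb E\,\mathrm{Reg}_T+2\lambda\,\mathbb EV_T\ge\sqrt T/7$.*

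*(c) In the setting of (b), if the learner is deterministic: $\ \mathrm{Reg}_T+4\lambda V_T\ge\lambda T/9$.*

*(d) With $d^1=T+1$, $d^2=1$ and $\lambda=1/2$: $\ \mathbb E\,\mathrm{Reg}_T+36\sqrt T\,\mathbb EV_T\ge T/80$.*

*(e) With $d^1=2$, $d^2=1$ and $\lambda=1/2$: $\ \mathbb E\,\mathrm{Reg}_T+\mathbb EN_T\ge T/80$.*

Parts (a), (b) and (d) match both rates in Theorem 5, and (b) also matches the factor $1/\lambda$ in the violation. Part (e) shows that counting disagreements requires a margin. Part (a) is the standard estimation argument. Part (d) uses one new coordinate per round, as in Sinha and Vaze (2024), and (e) adapts the threshold construction of Littlestone (1988).

**Proof** Except in (c), it suffices to prove the bound on average over a random stream. Let $\sigma_t$ be independent uniform signs.

(a) Take $x_t^1=x_t^2=1$. Draw $\theta$ uniformly from $[-1,1]$, and then independent labels with mean $\theta$. We have $f_t(w)=1+\frac12\sum_i(w^i-y_t)^2$ and $(\theta,\theta)\in\mathcal R$. The expected excess loss in round $t$ is
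$$\tfrac12\sum_i\mathbb E(w_t^i-\theta)^2\ge\mathbb E\operatorname{Var}(\theta\mid y_1,\dots,y_{t-1})=\frac2{3(t+1)}.$$
Summing over $t$ gives the claim.

(b) Take $y_t=1$, $x_t^1=\frac23(\lambda+\sigma_t)$ and $x_t^2=\frac23(\lambda-\sigma_t)$. The two features have opposite signs and magnitudes in $[1/3,1]$. Hence $v_t(w)\ge\frac13\max\{0,\min(w^1,w^2)\}$. Also
$$f_t(w)=2+g(w^1)+g(w^2)-\tfrac23\sigma_t(w^1-w^2),\qquad g(z)=\lambda z^2-\tfrac23\lambda z .$$
Apply $g\ge-\lambda/9$ to the larger coordinate and $g(z)\ge-\frac23\lambda\max\{0,z\}$ to the smaller one. This gives
$$\mathbb E\big[f_t(w_t)+2\lambda v_t(w_t)\big]\ge2-\lambda/9 .$$
The points $(1/3,0)$ and $(0,1/3)$ are limits of points of $\mathcal R$. The better of them has total loss
$$(2-\lambda/9)T-\tfrac29\Big|\sum_t\sigma_t\Big|.\tag{14}$$
The claim follows from Khintchine's inequality $\mathbb E|\sum_t\sigma_t|\ge\sqrt{T/2}$.

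(c) Use the examples of (b), choosing $\sigma_t$ so that $\sigma_t(w_t^1-w_t^2)\le0$. Then
$$f_t(w_t)\ge2-\tfrac23\lambda\big(w_t^1+w_t^2-|w_t^1-w_t^2|\big)\ge2-4\lambda v_t(w_t).$$
Comparing with Eqn. (14) gives the claim. Since the hinge loss is always at least $1-yp$, this also covers iterates outside $\mathcal H$.

(d) Take $y_t=1$ and $x_t^2=1$. Independently in each round, let $x_t^1$ be $\mathbf e_0$ or $(\sigma_t\mathbf e_t-\mathbf e_0/\sqrt T)/2$ with equal probability. Consider
$$u^1=\frac1{10}\Big(\mathbf e_0+\frac2{\sqrt T}\sum_t\sigma_t\mathbf e_t\Big),\qquad u^2=1.$$
All predictions of $u$ are positive, so $u\in\mathcal R$. Since $\|u^1\|^2=1/20$, its expected loss per round is at most $3/2-1/40$.

Write $z=\langle w_t^1,\mathbf e_0\rangle$ and $z'=w_t^2$. Given the past, $x_t^1$ has mean $\beta\mathbf e_0$ with $0<\beta\le1/2$. The learner's conditional expected loss is thus at least
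$$2+(z^2/2-\beta z)+(z'^2/2-z').$$
Call the round *active* if $z,z'>1/40$. The last expression is at least $3/2-1/80$ in inactive rounds and at least $3/2-1/8$ in all rounds. If $A$ is the expected number of active rounds, then
$$\mathbb E\,\mathrm{Reg}_T\ge\frac{T-A}{80}-\frac A{10}=\frac{T-9A}{80}.\tag{15}$$
In an active round, $p_t^1(w_t)\le-1/(80\sqrt T)$ with conditional probability at least $1/4$. Hence $\mathbb EV_T\ge A/(320\sqrt T)$, and (d) follows.

(e) In (d), replace the second choice of $x_t^1$ by $\sigma_t(\mathbf e_1-\theta_t\mathbf e_0)/2$, where $\theta_t=\sum_{k<t}\sigma_k2^{-k}$. Take $u^1=(\mathbf e_0+\theta_{T+1}\mathbf e_1)/10$ and $u^2=1$. Since $\sigma_t(\theta_{T+1}-\theta_t)>0$, all predictions of $u$ are positive. Also $\|u^1\|^2\le1/20$, so Eqn. (15) still holds. In an active round, $p_t^1(w_t)\le0<p_t^2(w_t)$ with conditional probability at least $1/4$. Thus $\mathbb EN_T\ge A/4$. ■

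### 6.2. Computational Hardness

**Theorem 8** *Let $\lambda=1/2$ and $c>0$. Suppose that a randomized learner runs in polynomial time on rational data, and that $\mathbb E\,\mathrm{Reg}_T$ and $\mathbb EV_T$ are at most $\mathrm{poly}(d)\,T^{1-c}$ on every stream. Then NP = RP.*

**Proof** Take a 3-CNF formula on $n$ variables, with three distinct variables in each clause. Let $d^1=d^2=n+1$, $\eta=1/(2n)$ and $z_j^\pm=(\mathbf e_j\pm\frac34\eta\mathbf e_0)/2$. We form a list of *test instances*:

- for each variable $j$, all four pairs in $\{z_j^+,z_j^-\}^2$;
- for each clause, with variable set $C$ and literal signs $s_j$, the pair $\big(\frac12\sum_{j\in C}s_j\mathbf e_j+\eta\mathbf e_0,\ \mathbf e_0\big)$.

Repeat instances so that the length $J$ of the list is a power of two. In each round, present $(\mathbf e_0,\mathbf e_0;+1)$ with probability $1/2$. Otherwise present a uniform test instance with a uniform label. The expected loss of a fixed $w$ is $2+\frac12\sum_i(\|w^i\|^2-w_0^i)$, where subscripts now denote coordinates.

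Suppose that $\alpha\in\{\pm1\}^n$ satisfies the formula. Then $u^1=u^2=(\mathbf e_0+\eta\sum_j\alpha_j\mathbf e_j)/2$ agrees in sign on every instance and has expected loss at most $2-3/16$. Call $w$ *active* if $w_0^1,w_0^2>1/16$. An inactive $w$ has expected loss at least $2-5/32$, and every $w$ has expected loss at least $2-1/4$. If $A$ is the expected number of active rounds, then
$$\mathbb E\,\mathrm{Reg}_T\ge(T-3A)/32.$$

From an active $w$, read the assignment that makes variable $j$ true exactly when $w_j^1>0$. Suppose it falsifies a clause with variable set $C$. There are two cases.

- If $|w_j^1|\ge0.7\eta w_0^1$ for all $j\in C$, the clause instance has $p^1\le-\eta/320$ and $p^2\ge1/16$.
- Otherwise, some $j$ has $\langle w^1,z_j^+\rangle\ge\eta/640$ and $\langle w^1,z_j^-\rangle\le-\eta/640$. The numbers $\langle w^2,z_j^\pm\rangle$ differ by $\frac34\eta w_0^2$, so one of them has magnitude at least $\eta/640$.

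In either case some test instance has violation at least $\eta/640$. Such a round therefore has conditional expected violation at least $1/(2560nJ)$.

Choose $T$, polynomial in the size of the formula, so that both assumed bounds are at most $T/(20480nJ)$. Then $A\ge T/4$, and the expected number of active rounds giving a falsifying assignment is at most $T/8$. With probability at least $1/8$, some round therefore gives a satisfying assignment. Checking all $T$ assignments and repeating a constant number of times puts 3-SAT in RP. ■

## 7. Conclusions

For online multi-view learning with regularized convex losses and sign-consistency constraints, the optimal dimension-free rates are $\Theta(\log T)$ for regret and $\Theta(\sqrt T)$ for violation, and one algorithm attains both. This strengthens the $O(\sqrt T)$ regret bound of Zhu et al. (2015) against the same comparators and adds a guarantee of agreement. Attaining these rates requires randomization and, unless NP = RP, superpolynomial time. Two questions remain open here: the exact rates when $\lambda=0$, and which assumptions on the data permit an efficient algorithm with bounded memory.
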